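\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumitem,hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\xh}{\overline{x}_h}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spt}{spt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sparsity for $h$-Wasserstein barycenters by resampling one marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein barycenter, multi-marginal optimal transport, Monge solution}

\begin{abstract}
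We give a short proof of the theorem of Brizzi, Friesecke and Ried that the optimal multi-marginal plan for an $h$-Wasserstein barycenter is unique and of Monge form, including their formula for the maps. The plan is compared with a single competitor, obtained by redrawing one point of each configuration given its barycenter. The proof uses no multi-marginal duality, no $c$-monotonicity and no regularity of the barycenter measure. It needs only one derivative of $h$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Wasserstein barycenters, introduced by Agueh and Carlier \cite{AC11}, are a way of averaging probability measures $\mu_1,\dots,\mu_N$ on $\RR^d$. One couples the measures so as to minimize the mean of the cost
\[
 \min_{z\in\RR^d}\sum_{i=1}^N\lambda_i\,h(x_i-z),\qquad h=|\cdot|^2,
\]
and takes the law $\nu$ of the minimizing point $z$. Although the coupling lives on $\RR^{Nd}$, it is sparse: for absolutely continuous marginals, Gangbo and \'Swi\k{e}ch \cite{GS98} showed that it is unique and has the Monge form $(\Id,T_2,\dots,T_N)_\sharp\mu_1$. Brizzi, Friesecke and Ried \cite[Theorem 2.6]{BFR24} proved this for coercive $h\in C^2$ with positive definite Hessian, and expressed the maps $T_i$ through potentials. Their theorem is the subject of this note.

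Two facts have to be established along an optimal plan: the point $x_1$ determines the barycenter $z$, and $z$ determines all the $x_i$. The second is the specifically multi-marginal one. We know of two earlier routes.
\begin{enumerate}[label=(\roman*)]
\item Pass \cite{Pas14} and Brizzi, Friesecke and Ried \cite{BFR24} prove that $\nu$ is absolutely continuous. They can then apply two-marginal theory both from $\mu_1$ to $\nu$ and from $\nu$ to $\mu_i$. The absolute continuity comes from second derivatives of the cost, through rectifiability in \cite{Pas14} and through an inverse Lipschitz estimate in \cite{BFR24}.
\item Kim and Pass \cite{KP15}, \cite[Theorems 3.1 and 5.1]{KP14} do without the regularity of $\nu$, and theirs is the simplest earlier proof known to us. For the first fact they use multi-marginal duality with conjugate potentials and differentiate the multi-marginal cost. For the second they use $c$-monotonicity of the support to exchange an entry between two configurations. A further argument identifies the two-marginal structure of the maps \cite[Proposition 5.1]{KP15}.
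\end{enumerate}

Here all of this multi-marginal theory is replaced by one chain of inequalities, \eqref{eq:chain} below. Its two equality cases say that $(x_i,z)$ is an optimal two-marginal coupling and that $x_i$ is a function of $z$. It remains to apply the classical theorem of Gangbo and McCann \cite{GM96}, as in (i), but only in the direction from $\mu_i$ to $\nu$, where its hypothesis is given to us. We recall its short proof, so the inputs beyond basic measure theory are just two-marginal duality and Rademacher's theorem. Neither the multi-marginal cost nor the barycenter map is ever differentiated.

The ingredients have clear precedents. Gluing couplings along $z$, and the resulting optimality of $(x_i,z)$, are due to Carlier and Ekeland \cite[Proposition 3]{CE10}; see also \cite[Section 4]{BFR24}. Subtracting the first-order conditions of two configurations that share a barycenter and differ in one entry is the idea of Kim and Pass \cite[Lemma 3.5]{KP15}. That the mass of a barycenter does not split is also known for discrete measures and quadratic cost \cite{ABM16}. What we have not found in the literature is the observation that the gluing inequality, applied to one marginal, already produces the maps through its equality case.

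We do not reprove the absolute continuity of $\nu$, a separate result of \cite{Pas14,BFR24} which is no longer needed. On the other hand, the same argument applies to $h=|\cdot|^p$, $1<p<\infty$, with unbounded supports. That case was treated in \cite{BFR25,BP26} by an additional analysis of the points where the Hessian degenerates or blows up.

Section~\ref{sec:result} contains the statement and Section~\ref{sec:prelim} the standard background. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:complements} collects three complements that the proof does not use.

\section{Main result}\label{sec:result}

\subsection{$h$-barycenters}
Fix $N\ge2$ and weights $\lambda_1,\dots,\lambda_N>0$ with sum $1$. We assume that
\begin{enumerate}[label=$(H_{\arabic*})$]
\item\label{H1} $h:\RR^d\to[0,\infty)$ is strictly convex and $h(v)\to\infty$ as $|v|\to\infty$;
\item\label{H2} $h$ is differentiable.
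\end{enumerate}
Here \ref{H1} comprises $(A_1)$--$(A_3)$ of \cite{BFR24}, and \ref{H2} replaces their stronger requirements $h\in C^2$ and $D^2h>0$. The gradient $Dh$ is continuous, and it is injective by strict convexity. We write $Dh^{-1}$ for its inverse, a Borel map on the range of $Dh$.

For $\xvec=(x_1,\dots,x_N)\in\RR^{Nd}$ and $z\in\RR^d$ put
\[
 F(\xvec,z):=\sum_{j=1}^N\lambda_jh(x_j-z),\qquad
 \xh(\xvec):=\argmin_{z\in\RR^d}F(\xvec,z),\qquad
 c_h(\xvec):=F(\xvec,\xh(\xvec)).
\]
By \ref{H1} the minimizer $\xh(\xvec)$, called the $h$-barycenter of $\xvec$, exists and is unique.

Let each $\mu_i$ be a probability measure on a compact set $X_i\subset\RR^d$. Denote by $\Pi(\mu_1,\dots,\mu_N)$ the set of probability measures with these marginals. The multi-marginal problem is
\begin{equation}\label{eq:MM}\tag{MM}
 C:=\min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int c_h\,d\gamma .
\end{equation}
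We also use the two-marginal cost
\[
 W_h(\mu,\nu):=\min_{\eta\in\Pi(\mu,\nu)}\int h(y-z)\,d\eta(y,z).
\]

\begin{theorem}\label{th:main}
Assume \ref{H1}, \ref{H2} and $\mu_1\ll\LL^d$. Then \eqref{eq:MM} has exactly one optimal plan $\gamma$, and
\begin{equation}\label{eq:monge}
 \gamma=(\Id,T_2,\dots,T_N)_\sharp\mu_1
\end{equation}
for Borel maps $T_i:X_1\to X_i$. If all the $\mu_i$ are absolutely continuous, there are locally Lipschitz functions $\varphi_1,\dots,\varphi_N:\RR^d\to\RR$ such that, for $i=2,\dots,N$,
\begin{equation}\label{eq:formula}
 T_i=\bigl(\Id-Dh^{-1}\circ(\lambda_i^{-1}D\varphi_i)\bigr)^{-1}\circ\bigl(\Id-Dh^{-1}\circ(\lambda_1^{-1}D\varphi_1)\bigr)
 \qquad\mu_1\text{-a.e.}
\end{equation}
\end{theorem}

\begin{remark}
As in \cite{BFR24}, the outer inverse in \eqref{eq:formula} is an almost-everywhere inverse: the map is injective on a Borel set of full $\mu_i$-measure and is inverted there. The $\varphi_i$ can be taken to be $c_h$-conjugate Kantorovich potentials, as noted in \cite[Remark 2.7]{BFR24}; see Proposition~\ref{prop:conjugate}.
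\end{remark}

\subsection{Proof strategy}
Draw $\xvec$ from an optimal plan and let $z$ be its barycenter. Discard $x_i$ and draw a replacement $y$, using an optimal coupling of $\mu_i$ with the law of $z$ and \emph{looking only at $z$}. The marginals are unchanged, and the mean of $F(\cdot,z)$ does not increase. So $z$ must still be the barycenter, for otherwise moving it would beat the optimum. This forces $y=x_i$. Since $x_i$ has been recovered from $z$ alone, it is a function of $z$.

\section{Preliminaries}\label{sec:prelim}

The map $\xh$ is continuous. Indeed, it is locally bounded because $\lambda_1h(x_1-\xh(\xvec))\le F(\xvec,0)$. If $\xvec^k\to\xvec$, every limit point of $\xh(\xvec^k)$ minimizes $F(\xvec,\cdot)$ and so equals $\xh(\xvec)$. Hence $c_h$ is continuous, and the minimum in \eqref{eq:MM} is attained by weak compactness of the set of plans. The same holds for $W_h(\mu,\nu)$ when $\mu$ and $\nu$ have compact support.

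We need the following form of the two-marginal theorem; see \cite{GM96} and \cite[Theorem 1.17]{San15}.

\begin{theorem}[Gangbo--McCann]\label{th:GM}
Let $\mu\ll\LL^d$ and $\nu$ be compactly supported probability measures on $\RR^d$, and let $\lambda>0$. There is a locally Lipschitz function $\varphi:\RR^d\to\RR$ such that every plan $\eta$ optimal for $W_h(\mu,\nu)$ satisfies
\begin{equation}\label{eq:GM}
 z=y-Dh^{-1}\bigl(\lambda^{-1}D\varphi(y)\bigr)\qquad\text{for $\eta$-a.e.\ }(y,z).
\end{equation}
\end{theorem}

\begin{proof}
We recall the classical argument. Two-marginal Kantorovich duality \cite[Chapter 1]{San15} provides $\psi\in C(\spt\nu)$ such that the minimum in
\[
 \varphi(y):=\min_{w\in\spt\nu}\{\lambda h(y-w)-\psi(w)\},\qquad y\in\RR^d,
\]
is attained at $w=z$ for $\eta$-a.e.\ $(y,z)$, whenever $\eta$ is optimal. For such a pair, $y$ minimizes $\lambda h(\cdot-z)-\varphi$. Like $h$, the function $\varphi$ is locally Lipschitz, so it is differentiable $\mu$-a.e.\ by Rademacher's theorem. Thus $\lambda Dh(y-z)=D\varphi(y)$ holds $\eta$-a.e.
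\end{proof}

\section{Resampling one marginal and proof of the main result}\label{sec:proof}

The following lemma assumes no absolute continuity and does not use Theorem~\ref{th:GM}.

\begin{lemma}\label{lem:resample}
Let $\gamma$ be optimal for \eqref{eq:MM}, let $\nu:=(\xh)_\sharp\gamma$, and fix $i\in\{1,\dots,N\}$. Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item the law $\gamma_i$ of $(x_i,\xh(\xvec))$ under $\gamma$ is optimal for $W_h(\mu_i,\nu)$;
\item there is a Borel map $f_i:\RR^d\to\RR^d$ with $x_i=f_i(\xh(\xvec))$ for $\gamma$-a.e.\ $\xvec$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\nu$ has compact support, as $\xh$ is continuous. Let $\eta$ be optimal for $W_h(\mu_i,\nu)$. Disintegrate it as $d\eta(y,z)=d\eta^z(y)\,d\nu(z)$, with probability measures $\eta^z$ on $X_i$, and set
\[
 dP(\xvec,y):=d\eta^{\xh(\xvec)}(y)\,d\gamma(\xvec).
\]
Write $z=\xh(\xvec)$, and let $\xvec'$ be $\xvec$ with $x_i$ replaced by $y$. Under $P$, the law of $\xvec$ is $\gamma$ and the law of $(y,z)$ is $\eta$. In particular the law of $\xvec'$ belongs to $\Pi(\mu_1,\dots,\mu_N)$. Therefore
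\begin{equation}\label{eq:chain}
 C\le\int c_h(\xvec')\,dP\le\int F(\xvec',z)\,dP
 =C+\lambda_i\Bigl(W_h(\mu_i,\nu)-\int h(x_i-z)\,d\gamma_i\Bigr)\le C,
\end{equation}
and equality holds throughout. Equality in the last step is (a).

Equality in the second step means that, $P$-a.e., $z$ minimizes $F(\xvec',\cdot)$. It also minimizes $F(\xvec,\cdot)$, hence their difference has zero gradient at $z$:
\[
 Dh(y-z)=Dh(x_i-z).
\]
As $Dh$ is injective, $y=x_i$ holds $P$-a.e. In other words, $\eta^{\xh(\xvec)}=\delta_{x_i}$ for $\gamma$-a.e.\ $\xvec$. This gives (b) with $f_i(z):=\int y\,d\eta^z(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\gamma$ be optimal, with $\nu$ and $f_i$ as in the lemma. Whenever $\mu_i\ll\LL^d$, let $\varphi_i$ be given by Theorem~\ref{th:GM} for $\mu_i$, $\nu$ and $\lambda_i$. Put $g_i:=\Id-Dh^{-1}\circ(\lambda_i^{-1}D\varphi_i)$, extended by $0$ where this is undefined. By Lemma~\ref{lem:resample}(a),
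\begin{equation}\label{eq:forward}
 \xh(\xvec)=g_i(x_i)\qquad\text{for $\gamma$-a.e.\ }\xvec .
\end{equation}

\emph{Monge form.} Lemma~\ref{lem:resample}(b) and \eqref{eq:forward} for the first marginal give $x_i=f_i(g_1(x_1))$ $\gamma$-a.e., for every $i$. This is \eqref{eq:monge} with $T_i:=f_i\circ g_1$, modified on a $\mu_1$-null set so as to take values in $X_i$.

\emph{Uniqueness.} The average of two optimal plans is optimal, so it is concentrated on a graph over $X_1$. Both plans are then concentrated on that graph. They have the same first marginal, so they coincide.

\emph{The formula.} If $\mu_i\ll\LL^d$, then Lemma~\ref{lem:resample}(b) and \eqref{eq:forward} give $f_i\circ g_i=\Id$ on a Borel set $E_i$ of full $\mu_i$-measure. So $g_i$ is injective on $E_i$, with inverse $f_i$. Moreover $g_1(x_1)=g_i(x_i)\in g_i(E_i)$ for $\gamma$-a.e.\ $\xvec$. Hence $T_i=g_i^{-1}\circ g_1$ $\mu_1$-a.e., which is \eqref{eq:formula}.
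\end{proof}

\section{Complements}\label{sec:complements}

\subsection{Conjugate potentials}
The $\varphi_i$ above are two-marginal potentials. Multi-marginal ones serve equally well. By duality \cite{Kel84}, in the form stated in \cite[Theorem 2.1]{KP15}, there are $\varphi_i\in C(X_i)$ with $\sum_j\varphi_j(x_j)=c_h(\xvec)$ $\gamma$-a.e.\ which are \emph{$c_h$-conjugate}, that is,
\begin{equation}\label{eq:conj}
 \varphi_i(x_i)=\min_{x_j\in X_j,\ j\ne i}\Bigl\{c_h(\xvec)-\sum_{j\ne i}\varphi_j(x_j)\Bigr\}\qquad\text{for all $i$ and all }x_i\in X_i .
\end{equation}
We extend each $\varphi_i$ to $\RR^d$ by this formula.

\begin{proposition}\label{prop:conjugate}
If all the $\mu_i$ are absolutely continuous, then \eqref{eq:formula} holds for any such potentials.
\end{proposition}

\begin{proof}
Only \eqref{eq:forward} has to be checked. Since $F$ is jointly convex, $c_h$ is convex. So $c_h$ is locally Lipschitz, and hence so is $\varphi_i$. For $\gamma$-a.e.\ $\xvec$, with $z=\xh(\xvec)$, we have
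\[
 \varphi_i(y)\le\lambda_ih(y-z)+\sum_{j\ne i}\bigl(\lambda_jh(x_j-z)-\varphi_j(x_j)\bigr)\qquad\text{for all }y\in\RR^d,
\]
with equality at $y=x_i$. Thus $D\varphi_i(x_i)=\lambda_iDh(x_i-z)$ wherever the left side exists, which is $\gamma$-a.e.
\end{proof}

\subsection{$p$-Wasserstein barycenters}
The same proof recovers the uniqueness and Monge form obtained in \cite[Theorem 1.2]{BFR25} and, for $p<2$ with only one absolutely continuous marginal, in \cite[Theorem 2.5]{BP26}.

\begin{corollary}
Let $h=|\cdot|^p$ with $1<p<\infty$. Let $\mu_1,\dots,\mu_N$ be probability measures on $\RR^d$ with finite $p$-th moments, and let $\mu_1\ll\LL^d$. Then \eqref{eq:MM} has a unique optimal plan, and it has the form \eqref{eq:monge}.
\end{corollary}

\begin{proof}
We have $\lambda_1|x_1-\xh(\xvec)|^p\le c_h(\xvec)\le\sum_j\lambda_j|x_j|^p$. So $C<\infty$, the measure $\nu$ has finite $p$-th moment, and all terms in \eqref{eq:chain} are finite. Optimal plans exist by tightness and lower semicontinuity. The proof of Lemma~\ref{lem:resample} therefore applies, with $f_i(z):=0$ if $\eta^z$ has no mean. By \cite[Theorem 1.2]{GM96}, an optimal plan of finite cost for $|y-z|^p$ with absolutely continuous first marginal is induced by a Borel map. This gives \eqref{eq:forward} for $i=1$ and some Borel map $g_1$. Monge form and uniqueness follow as before.
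\end{proof}

\subsection{The role of differentiability}
Assumption \ref{H2} cannot be dropped, although strict convexity alone suffices for two marginals \cite{GM96}. Take $d=1$, $N=3$, $h(v)=|v|+v^2$ and weights $(\frac18,\frac34,\frac18)$. Let $\mu_2=\delta_0$, and let $\mu_1=\mu_3$ be uniform on $[0,1]$. For $\xvec=(x_1,0,x_3)$ with $x_1,x_3\in(0,1)$, the subdifferential of $F(\xvec,\cdot)$ at $0$ is
\[
 -\tfrac14(1+x_1+x_3)+\bigl[-\tfrac34,\tfrac34\bigr],
\]
which contains $0$. Hence $\xh(\xvec)=0$ and $c_h(\xvec)=\frac18(h(x_1)+h(x_3))$, so every plan is optimal. The two-marginal theory is intact in this example, and it is exactly Lemma~\ref{lem:resample}(b) that fails.

\end{document}
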